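# Spurious rotation in the Euler–Maruyama drift of a gradient diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Euler–Maruyama fit to a diffusion observed at lag $t$ estimates its mean displacement per unit time. We ask when this field is a gradient, given that the true drift is one. For analytic potentials with superlinear or sublinear drift, in any dimension, it is a gradient at every lag exactly when the potential is an orthogonal sum of one-dimensional and radial potentials. At linear growth this classification fails: a three-well solution of a logarithmic Schrödinger equation is a counterexample. For general potentials, the rotational share of the field can be arbitrarily close to one. Finally, we show that the fields which gradient diffusions can imitate, up to scale and with a prescribed limiting occupancy, form exactly the polar cone of the monotone maps. This yields a diagnostic that vanishes for all gradient diffusions at all lags.

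## 1 Introduction

Let $X$ be the stationary solution of
$$dX_t=\nabla U(X_t)\,dt+dW_t \tag{1}$$
in $\mathbb R^d$, with density $\pi\propto e^{2U}$. Any other constant noise level reduces to this one by rescaling $U$ and time. At lag $t$, an unconstrained Euler–Maruyama fit minimizes an empirical version of $\mathbb E|X_t-X_0-t\,b(X_0)|^2$. Its target is the *lag drift*
$$b_t(x)=t^{-1}\,\mathbb E[X_t-X_0\mid X_0=x].$$

Nakano [15, §4.3] examines the gradient assumption by splitting such a fit into a gradient and a remainder. With a complete basis and no sampling error, the resulting rotational share is
$$\eta_{\rm rot}(b)=\inf_{\varphi\in C_c^\infty}\frac{\int|b-\nabla\varphi|^2\,d\pi}{\int|b|^2\,d\pi},$$
evaluated at $b=b_t$. The values reported there for two buffalo tracks are $0.46$ and $0.54$. We ask what this diagnostic returns when model (1) is exactly right.

The $O(t)$ difference between $b_t$ and $\nabla U$ is classical [9, 11], and coarse sampling of a multiscale diffusion is known to recover homogenized coefficients [16]. Ronceray [18] studies the apparent drifts that state-dependent noise produces at equilibrium. The closest geometric results are those of Tanana [19] and of Lavenant and Santambrogio [12]. They use noncommuting Hessians to show that a different object, the Fokker–Planck flow map, need not be an optimal transport map. To our knowledge, neither the potentials with curl-free lag drift nor the range of the lag drift has been determined.

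Our main result is a classification. Call $U$ *block-radial* if $U(x)=\sum_jU_j(x_j)$ along an orthogonal decomposition of $\mathbb R^d$, where each $x_j$ is one-dimensional or $U_j$ depends only on the distance to a point. Suppose that $U$ is analytic and its drift is superlinear or sublinear. Then either $U$ is block-radial, or $b_t$ has nonzero curl for all lags outside a discrete set (Theorem 7). The growth condition cannot be dropped (Theorem 10).

We then measure the effect. The supremum of $\eta_{\rm rot}(b_t)$ over gradient diffusions is one (Theorem 11). Up to scale and approximation, the only constraint that (1) places on $b_t$ is that $\int b_t\cdot\phi\,d\pi\le0$ for every monotone map $\phi$ (Theorem 12).

Section 2 sets up the tools, Section 3 proves these results, Section 4 applies them to the benchmarks of [15], and Section 5 discusses their scope.

## 2 Methods

### 2.1 The lag drift

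We work under the following hypothesis.

**(H)** $U$ is smooth, each of its derivatives has at most polynomial growth, and $U(x)/\log|x|\to-\infty$ as $|x|\to\infty$.

Then $\pi$ has moments of all orders, and $X$ is non-explosive and reversible. The generator $\mathcal L=\frac12\Delta+\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty\subset L^2(\pi)$ [2, Ch. 3]. By a cutoff argument, its domain contains every smooth function whose derivatives grow polynomially.

The generator and its semigroup $P_t$ act on vector fields componentwise, so $b_t=(P_tx-x)/t$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Every gradient in $L^2(\pi)$ is a limit of gradients of test functions, as one sees by truncating its potential and then cutting off. Thus $\eta_{\rm rot}(b_t)=0$ exactly when $b_t$ is a gradient. We call $U$ *lag-conservative* if this holds for all $t>0$.

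Put $H=D^2U$ and $\Phi^*=\frac12\Delta U+\frac12|\nabla U|^2$. The function $\Phi^*$ is the canonical running cost of [15]. Differentiation gives
$$\mathcal Lx=\nabla U,\qquad \mathcal L^2x=\nabla\Phi^*,\qquad D(\mathcal Lv)=\mathcal L(Dv)+(Dv)H. \tag{2}$$

**Proposition 1 (Leading curl).** *Under (H), as $t\to0$, we have $\eta_{\rm rot}(b_t)=O(t^4)$ and, locally uniformly,*
$$Db_t-(Db_t)^{\mathsf T}=\tfrac{t^2}{6}\,[D^2\Phi^*,H]+O(t^3).$$
*Unless $U$ is lag-conservative, the lags at which $b_t$ is a gradient have no accumulation point in $(0,\infty)$.*

*Proof.* Each $\mathcal L^kx$ lies in the domain of $\mathcal L$. Hence
$$b_t=\nabla U+\tfrac t2\nabla\Phi^*+\tfrac{t^2}6\mathcal L\nabla\Phi^*+O(t^3)$$
in the graph norm of every power of $\mathcal L$, and therefore in $C^1_{\rm loc}$ by elliptic regularity. The first two claims follow from (2). For the last, note that $t\mapsto\int b_t\cdot j\,dx=\langle b_t,j/\pi\rangle$ is analytic on $(0,\infty)$ for every divergence-free $j\in C_c^\infty$. ∎

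### 2.2 Relaxation modes

Let $\bar x=x-\int y\,\pi(dy)$ and
$$\mathcal V=\operatorname{span}\{\mathcal L^k\bar x:k\ge0\},\qquad n(U)=\dim\mathcal V.$$
All elements of $\mathcal V$ have mean zero. By the spectral theorem, $n(U)$ is the number of decay rates in the autocovariance $\langle\bar x,P_t\bar x\rangle$. We use two growth conditions as $|x|\to\infty$:
$$\textbf{(G+)}\quad \frac{x\cdot\nabla U(x)}{|x|^2}\to-\infty,\qquad\qquad \textbf{(G−)}\quad \frac{|\nabla U(x)|}{|x|}\to0 .$$

**Proposition 2 (Infinitely many modes).** *Under (H) and either (G+) or (G−), $n(U)=\infty$.*

*Proof.* Suppose that $\mathcal V$ is finite-dimensional. Then $P_1$ preserves $\mathcal V$ and has eigenvalues in $(0,1)$ there. Its characteristic polynomial $q$ satisfies $q(P_1)\bar x=0$ and $q(0)q(1)\ne0$.

Under (G+), for each $K>0$ we have $\mathcal L|x|^2\le C_K-K|x|^2$, and so $\mathbb E_x|X_t|^2\le e^{-Kt}|x|^2+C_K/K$. Thus $P_t\bar x=o(|x|)$ for $t>0$, and $q(P_1)\bar x=q(0)x+o(|x|)$.

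Under (G−), Gronwall's inequality gives $P_t\bar x=x+o(|x|)$, and $q(P_1)\bar x=q(1)x+o(|x|)$. Both conclusions contradict $q(P_1)\bar x=0$. ∎

### 2.3 Homogenized semigroups

Let $\rho$ be a measurable function and $M$ a measurable symmetric matrix field, both bounded above and below by positive constants. Let $P_t^{\rho,M}$ be the semigroup on $L^2(\rho\pi)$ associated with the form $\frac12\int M\nabla f\cdot\nabla g\,d\pi$ on $H^1(\pi)$. When $\rho-1\in C_c^\infty$, the pair $(\rho,\rho I)$ gives the gradient diffusion with potential $U+\frac12\log\rho$.

We say that $M_k$ *H-converges* to $M$ if $M_k\nabla g_k\rightharpoonup M\nabla g$ in $L^2_{\rm loc}$ whenever $g_k\rightharpoonup g$ in $H^1_{\rm loc}$ and $\nabla\cdot(M_k\nabla g_k)$ is precompact in $H^{-1}_{\rm loc}$. This property is local, and it follows from bounded almost everywhere convergence.

We need two instances of the periodic and locally periodic homogenization formulas [1, Ch. 1]. With a bar denoting the mean over a period, as $k\to\infty$,
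$$\prod_ia_i(kx_i)\,I\ \xrightarrow{\,H\,}\ \operatorname{diag}\Big(\big(\overline{1/a_i}\big)^{-1}\prod_{j\ne i}\overline{a_j}\Big), \tag{3}$$
$$\big(1+a(x)\cos kx_1\big)I\ \xrightarrow{\,H\,}\ \operatorname{diag}\big(\sqrt{1-a^2},1,\dots,1\big). \tag{4}$$
Here the $a_i$ are periodic and lie between positive constants, and $a\in C_c^\infty$ satisfies $|a|<1$.

**Lemma 3 (Convergence of semigroups).** *Let $(\rho_k,M_k)$ have uniform positive upper and lower bounds. Suppose that $\rho_k\to\rho$ weakly-$*$ and that $M_k$ H-converges to $M$. Then $P_t^{\rho_k,M_k}f\to P_t^{\rho,M}f$ in $L^2(\pi)$ for every $f\in L^2(\pi)$.*

*Proof.* Let $\tau>0$ and $f_k\to f$ in $L^2(\pi)$. Let $g_k$ solve the resolvent equation
$$\rho_k\pi g_k-\tfrac\tau2\nabla\cdot(\pi M_k\nabla g_k)=\rho_k\pi f_k.$$
The $g_k$ are bounded in $H^1(\pi)$, and $\nabla\cdot(M_k\nabla g_k)$ is bounded in $L^2_{\rm loc}$. By Rellich's theorem and H-convergence, they converge in $L^2_{\rm loc}$ to the solution for $(\rho,M,f)$.

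Test the equation with $\chi^2g_k$, where $\chi$ rises from $0$ to $1$ between radii $R$ and $2R$. This gives
$$\int_{|x|>2R}g_k^2\,d\pi\le C\int_{|x|>R}f_k^2\,d\pi+CR^{-2},$$
so the convergence holds in $L^2(\pi)$. By iteration, all powers of the resolvents converge. The claim follows from the spectral theorem, since $(1+t\lambda/n)^{-n}\to e^{-t\lambda}$ uniformly in $\lambda\ge0$. ∎

## 3 Theoretical analysis and connections

### 3.1 Rigidity

In Lemmas 4–6, $U$ is real-analytic, satisfies (H), and is lag-conservative. Differentiating $P_t\bar x$ at $t=0$ shows that every $v\in\mathcal V$ is a gradient. We write $S=Dv$ and $T=DS$, which are totally symmetric tensors.

In the last identity of (2), both $D(\mathcal Lv)$ and $\mathcal LS$ are symmetric, so $S$ commutes with $H$. The same then holds for $D(\mathcal Lv)$, and we obtain
$$[S,H]=[\mathcal LS,H]=0\qquad(v\in\mathcal V). \tag{5}$$

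We say that $U$ *splits* if $U=U_1(y)+U_2(z)$ in orthonormal coordinates $(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$, where $1\le m\le d$ and either $m=1$ or $U_1$ is radial about some point. The aim is to show that (5) makes $\mathcal V$ finite-dimensional unless $U$ splits.

Let $E$ be a smooth field of subspaces, each a sum of eigenspaces of $H$, and let $e_1,\dots,e_m$ be a local orthonormal frame of $E$. In this subsection $X,X'$ denote sections of $E$, and $Y,Y',Y''$ denote sections of $E^\perp$. Let $T^\perp$ be the restriction of $T$ to $E^\perp$. Call an expression *controlled* if it is a linear function of $(S,T^\perp)$ with smooth coefficients that do not depend on $v$.

**Lemma 4 (Block identities).**

*(a) For any vector field $Z$, $T(X,Y,Z)$ is a linear function of $S$. Hence every component of $T$ with an argument in $E^\perp$ is controlled.*

*(b) The derivative $X\big(T(Y,Y',Y'')\big)$ is controlled.*

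*(c) Suppose that $\kappa\in E^\perp$ satisfies*
$$(\nabla_XX')^\perp=(X\cdot X')\,\kappa\quad\text{for all }X,X'. \tag{6}$$
*Then $|\kappa|^2\sum_kT(e_k,e_k,X)$ is controlled at the points where (6) holds.*

*Proof.* By (5), $S(X,Y)=0$. Differentiating along $Z$ proves (a).

For (b), the symmetry of $DT$ shows that $X(T(Y,Y',Y''))$ and $Y(T(X,Y',Y''))$ differ by components of $T$ that have an argument in $E^\perp$. The second expression is the $Y$-derivative of a linear function of $S$, so it is controlled by (a).

For (c), complete the frame to $e_1,\dots,e_d$ and apply $\mathcal L$ to $S(X,Y)=0$. Since $(\mathcal LS)(X,Y)=0$, the sum
$$\sum_{k=1}^d\big[T(e_k,\nabla_{e_k}X,Y)+T(e_k,X,\nabla_{e_k}Y)\big]$$
is linear in $S$. By (a), only terms with all three arguments in $E$ remain to be considered. For $k\le m$, (6) says that the $E$-component of $\nabla_{e_k}Y$ is $-(\kappa\cdot Y)e_k$. Take $Y=\kappa$. ∎

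**Lemma 5 (Simple eigenvalues).** *On a ball, let $E=\mathbb Re$, $|e|=1$, be the eigenspace of a simple eigenvalue of $H$. Then either $U$ splits or $T(e,e,e)$ is controlled on a smaller ball.*

*Proof.* We shrink the ball whenever necessary.

Step (i). Condition (6) holds with $\kappa=\nabla_ee$. If $\kappa\not\equiv0$, Lemma 4(c) gives the claim, so assume $\kappa\equiv0$.

Write $Se=se$. Then $Ys=T(e,e,Y)=((s-S)\kappa)\cdot Y=0$, and so
$$\nabla s=T(e,e,e)\,e\qquad(v\in\mathcal V).$$
If this vanishes for every $v$, we are done. Otherwise $e$ is the unit normal to the level sets of a function, and its integral curves are straight. Its dual one-form $\alpha$ therefore satisfies $\alpha\wedge d\alpha=0$ and $\iota_ed\alpha=0$, so it is closed. Thus $e=\nabla r$ for some function $r$, and for every $v$ the eigenvalue $s$ is a function of $r$.

Step (ii). Let $\tilde s$ be the corresponding eigenvalue of $D(\mathcal Lv)$. By (2) and Lemma 4(a), $\tilde s-\mathcal Ls$ is a linear function $\ell(S)$. Hence
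$$\tilde s(r)=\tfrac12s''(r)+(\mathcal Lr)\,s'(r)+\ell(S).$$
Differentiating along $Y$ shows that $(Y\mathcal Lr)\,T(e,e,e)$ is controlled. We are therefore done unless $\mathcal Lr=\frac12\Delta r+\partial_rU$ is a function of $r$, where $\partial_r=\nabla_e$.

Step (iii). Assume that it is. Since $\nabla U\in\mathcal V$, the eigenvalue $H(e,e)=\partial_r^2U$ is a function of $r$. Hence so is $\partial_r\Delta r$.

The matrix $A=D^2r$ satisfies $\partial_rA=-A^2$, because $|\nabla r|=1$. Repeated differentiation shows that $\operatorname{tr}A^j$ is a function of $r$ for every $j\ge2$. These traces determine the nonzero eigenvalues of $A$. The level sets of $r$ thus have constant principal curvatures.

By the theorem of Levi-Civita and Segre [6, Ch. 3], a connected Euclidean hypersurface with this property is an open part of a hyperplane or of $\mathbb S^{m-1}\times\mathbb R^{d-m}$ with $2\le m\le d$. Up to sign, an additive constant and a rigid motion, $r$ is therefore a coordinate $y\in\mathbb R$ or the norm of $y\in\mathbb R^m$. In both cases $\Delta r$ is a function of $r$, and hence so is $\partial_rU$.

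In the first case, $\nabla_z\partial_yU$ vanishes on a ball, and hence everywhere by analyticity. In the second, $y\cdot\nabla_yU$ is annihilated by $\nabla_z$ and by the infinitesimal rotations of $y$, first on a ball and then everywhere. Integrating along rays shows that $U(y,z)-U(0,z)$ depends only on $|y|$. Thus $U$ splits. ∎

For multiple eigenvalues we use compactness. Step (i) below is the standard analysis of Codazzi tensors [3, Ch. 16], and Step (ii) is an analogue of the completeness theorem in [17].

**Lemma 6 (Multiple eigenvalues).** *Assume (G+) or (G−). Near $x_0$, let $E$ be the eigenspace of an eigenvalue $h$ of $H$ with constant multiplicity $m\ge2$. Then there is a round $m$-sphere $\Sigma$ through $x_0$, tangent to $E(x_0)$, such that $\{Dv|_\Sigma:v\in\mathcal V\}$ is finite-dimensional.*

*Proof.* Step (i). Differentiate $HX'=hX'$ and use the symmetry of $DH$. This gives
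$$(Xh)X'+(h-H)\nabla_XX'=(X\cdot X')\nabla h.$$
Taking the inner product with $X'$, chosen orthogonal to $X$, yields $Xh=0$. Hence (6) holds with $\kappa=(h-H)^{-1}\nabla h$. So $E$ is integrable and its leaves are totally umbilical. Each leaf is thus an open part of an affine subspace or of a round sphere.

On a leaf, $h$ and $c=\nabla U-hx$ are constant. By analyticity, $\nabla U=hx+c$ on the whole subspace or sphere. On a subspace, (H) would force $h<0$, which violates both (G+) and (G−). All leaves therefore lie on spheres. Let $\Sigma$ be the sphere through $x_0$.

Step (ii). We show that $h$ has multiplicity exactly $m$ on all of $\Sigma$. Index the nearby spheres smoothly by $y\in x_0+E(x_0)^\perp$. Differentiating $\nabla U=h(y)x+c(y)$ in $y$ shows that, for every $x\in\Sigma$, the vectors
$$N_a(x)=(\partial_ah)\,x+\partial_ac,\qquad a=1,\dots,d-m,$$
lie in the range of $H(x)-h$. This range is normal to $\Sigma$, and the $N_a$ are independent at $x_0$.

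Suppose that a linear combination of them vanishes at $x_1\in\Sigma$. It then equals $\gamma(x-x_1)$ for a scalar $\gamma$, and it is normal to $\Sigma$ everywhere. Since $|x-x_1|$ is not constant on $\Sigma$, we get $\gamma=0$. The combination thus vanishes at $x_0$ and is trivial.

So $H-h$ has rank $d-m$ on $\Sigma$. The $m$ eigenvalues nearest to $h$ therefore define a smooth field $E$ on a neighborhood of $\Sigma$, equal to the tangent space along $\Sigma$.

Step (iii). The restriction $S_E$ of $S$ to $T\Sigma$ has covariant derivative $T|_E$, which is totally symmetric. Integrating by parts twice gives
$$\int_\Sigma|\nabla^\Sigma S_E|^2\le\int_\Sigma|\operatorname{div}_\Sigma S_E|^2+C\int_\Sigma|S_E|^2 .$$
On the sphere, (6) holds with $\kappa\neq0$, so $\operatorname{div}_\Sigma S_E$ is controlled by Lemma 4(c). The tangential derivatives of the remaining components of $(S,T^\perp)$ are controlled by Lemma 4(a) and (b). Hence
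$$\|(S,T^\perp)\|_{H^1(\Sigma)}\le C\|(S,T^\perp)\|_{L^2(\Sigma)}\qquad(v\in\mathcal V).$$
By Rellich's theorem these restrictions form a finite-dimensional space. ∎

**Theorem 7 (Classification).** *Let $U$ be real-analytic and satisfy (H) and either (G+) or (G−). The following are equivalent.*

*(a) $U$ is block-radial.*

*(b) $b_t$ is a gradient for every $t>0$.*

*(c) $b_t$ is a gradient for a set of lags with an accumulation point in $(0,\infty)$.*

*Proof.* Proposition 1 shows that (b) and (c) are equivalent. Under (a), the blocks evolve independently. A one-dimensional field is a gradient, and so is a field equivariant under the orthogonal group. This gives (b).

Assume (b). The hypotheses and (b) pass to the summand $U_2$ of a splitting. By induction on $d$, it suffices to show that $U$ splits. Suppose that it does not.

Choose a ball on which the eigenvalues of $H$ have constant multiplicities. By Lemma 5, after shrinking the ball, $T(e,e,e)$ is controlled for each simple eigendirection $e$. Fix $x_0$ in this ball. By Lemma 6, the conditions
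$$S(x_0)=0,\qquad T(x_0)=0,\qquad S|_\Sigma=0\ \text{ for each multiple eigenvalue} \tag{7}$$
define a subspace of finite codimension in $\mathcal V$.

Suppose that this subspace contains some $v\ne0$. Since $v$ has mean zero, it is not constant. By analyticity, the leading Taylor term of $S$ at $x_0$ is $D^2\Psi$, where $\Psi\neq0$ is homogeneous of degree $N\ge4$. By (5), $D^2\Psi$ commutes with $H(x_0)$. Hence $\Psi=\sum_E\Psi_E(x_E)$, summed over the eigenspaces of $H(x_0)$.

If $\dim E\ge2$, the condition $S|_\Sigma=0$ forces $D^2\Psi$ to vanish at the points of $E$. Thus $\Psi_E=0$.

If $E=\mathbb Re$, take the terms of degree $N-3$ in the identity that controls $T(e,e,e)$. They express $\partial_e^3\Psi$ through third derivatives of $\Psi$ along $E^\perp$, which do not depend on $x_E$. But $\partial_e^3\Psi$ is a multiple of $x_E^{N-3}$, so again $\Psi_E=0$.

This contradicts $\Psi\ne0$. Hence (7) defines the zero subspace and $n(U)<\infty$, contrary to Proposition 2. ∎

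**Corollary 8 (The plane, without growth conditions).** *Let $d=2$, and let $U$ be real-analytic and lag-conservative and satisfy (H). Then $U$ is block-radial or $n(U)\le3$.*

*Proof.* If $H$ is scalar everywhere, then $U$ is a radial quadratic. Otherwise both eigenvalues are simple on some ball, and Lemma 6 is not needed. If $U$ does not split, the preceding proof shows that $v$ is determined by $(S,T)(x_0)$. By Lemmas 4(a) and 5, these data are determined by the two eigenvalues of $S(x_0)$ and by $T(e,e,e)(x_0)$ for one eigendirection $e$. ∎

### 3.2 Linear growth and the logarithmic Schrödinger equation

**Proposition 9 (Two-mode potentials).** *Let $U$ satisfy (H), and suppose that $\Phi^*+aU+\frac\beta2|\bar x|^2$ is constant for some $a,\beta\in\mathbb R$. Then each $b_t$ is a linear combination of $\nabla U$ and $\bar x$. In particular, $U$ is lag-conservative.*

*Proof.* By (2), $\mathcal L^2\bar x+a\mathcal L\bar x+\beta\bar x=0$. Hence $\mathcal V=\operatorname{span}\{\bar x,\nabla U\}$, and $P_t$ preserves this space. ∎

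For $a=1$ and centered $\pi$, the condition says that $u=e^U$ solves
$$-\Delta u=u\,(\log u^2+\beta|x|^2+\nu) \tag{8}$$
for some constant $\nu$. Carles and Su [4] study the Gaussian solutions of this equation. Zhang and Zhang [22, 23] construct positive solutions, including solutions with several peaks. Their statements allow a multi-peak solution to be a one-dimensional profile times a Gaussian, which is block-radial. We exclude this by imposing a threefold symmetry. The penalization below follows the idea of [7, 22].

**Theorem 10 (An exceptional potential).** *For all small $\beta>0$, there is a constant $\nu$ for which (8) has a positive solution on $\mathbb R^2$ that is invariant under rotation by $120^\circ$ and is not radial. The potential $U=\log u$ is real-analytic and satisfies (H) and $|\nabla U|\le C(1+|x|)$. It is lag-conservative and not block-radial.*

*Proof.* Put $F(u)=\int(|\nabla u|^2-u^2\log u^2)\,dx$. Let $g\propto e^{-|x|^2/2}$ have unit $L^2$ norm, and set $F_0=F(g)>0$ and $\nu_0=F_0+\log3$. The logarithmic Sobolev inequality [13, Thm. 8.14] gives
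$$F(u)\ge m(F_0-\log m),\qquad m=\int u^2. \tag{9}$$

Step (i): penalization. Let $R=1/(2\sqrt\beta)$ and $V(x)=\min\{\beta|x|^2,\frac14\}$. Define
$$q(x,s)=\min\big\{\beta|x|^2,\ \tfrac14+\sqrt\beta\,\log_+(1/s)\big\},\qquad J(u)=F(u)-\int\!\!\int_0^{u^2}q(x,s)\,ds\,dx .$$
We work on the unit $L^2$-sphere of threefold symmetric functions in $H_0^1(B_L)$, with $L\ge4R$. The symbol $o(1)$ refers to $\beta\to0$, uniformly in $L$.

We have $0\le q-V\le\sqrt\beta\log_+(1/s)$. The Gagliardo–Nirenberg inequality gives $\int u^2\log_+u^2\le C\|\nabla u\|_{L^2}$. Consequently $\|\nabla u\|_{L^2}$ and $\int u^2|\log u^2|$ are bounded on sublevel sets of $J$, uniformly in $L$ and in small $\beta$. On these sets,
$$J(u)=F(u)-\int Vu^2+o(1),\qquad \int q(x,u^2)u^2=\int Vu^2+o(1). \tag{10}$$
Since $B_L$ is bounded, $J$ is $C^1$ and satisfies the Palais–Smale condition.

Step (ii): a mountain pass. Let $\tilde g$ be a normalized radial cutoff of $g$, supported in $B_R$, with $F(\tilde g)=F_0+o(1)$. Let $\zeta_1,\zeta_2,\zeta_3$ be the cube roots of unity, and put
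$$u_\theta=\Big(\tfrac13\sum_j\tilde g(\cdot-\theta\zeta_j)^2\Big)^{1/2},\qquad0\le\theta\le2R.$$
The Cauchy–Schwarz inequality and the subadditivity of $-s\log s$ give $J(u_\theta)\le\nu_0+o(1)$. At the endpoints, $J(u_0)\le F_0+o(1)$ and $J(u_{2R})\le\nu_0-\frac14+o(1)$.

Let $r=\beta^{-1/4}$. Every path between these endpoints contains a function $u$ with $\int_{B_r}u^2=\frac12$. We claim that $J(u)\ge\nu_0-o(1)$. We may assume $J(u)\le\nu_0+1$.

Choose centered circles with radii in $[r/2,r]$ and $[r,2r]$, and three symmetric radial rays leaving the inner circle. By averaging, we can arrange that the unit neighborhoods of these curves carry mass $o(1)$. The curves cut the plane into seven regions: a disc of mass $m_0$, three middle regions of mass $m_1/3$, and three outer regions of mass $m_2/3$. Here $m_*:=\max(m_0,m_2)\le\frac12$.

Take cutoffs $\chi_i$ with $\sum\chi_i^2=1$ and bounded gradients, equal to the indicators of the regions away from those neighborhoods. Then
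$$\sum_iF(\chi_iu)-F(u)=\int u^2\sum_i\big(|\nabla\chi_i|^2-\chi_i^2\log\chi_i^2\big)=o(1).$$
By (9) and (10),
$$J(u)\ge\nu_0-\sum_{i=0}^2m_i\log m_i-m_0\log3-\tfrac14m_2-o(1).$$
The entropy $-\sum m_i\log m_i$ is at least the binary entropy of $m_*$, hence at least $m_*\log4$. Since $\log\frac43>\frac14$, the claim follows.

Because $J(|u|)=J(u)$, almost optimal paths may be taken nonnegative. The mountain pass theorem provides a Palais–Smale sequence approaching any given sequence of almost optimal paths [10, Thm. 3.2]. With symmetric criticality, we obtain $u=u_{\beta,L}\ge0$ such that
$$-\Delta u=u\big(\log u^2+q(x,u^2)+\nu\big),\qquad J(u)=\nu_0+o(1).$$
Testing with $u$ and using (10) gives $\nu=\nu_0+o(1)$. Elliptic estimates bound $u$ in $C^{1,\alpha}(\overline{B_L})$, uniformly in $\beta$ and $L$.

Step (iii): three wells. Take $\beta_k\to0$ and any $L_k\ge4R_k$. A nonzero local limit $z$ of translates $u_k(x_k+\cdot)$ solves
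$$-\Delta z=z(\log z^2+V_\infty+\nu_0),\qquad V_\infty=\lim V_k(x_k)\in[0,\tfrac14],$$
on the plane, or on a half-plane with zero boundary values. Moreover $z\in H^1$ and $z^2\log z^2\in L^1$.

Vázquez's maximum principle [21] shows that a nonzero nonnegative solution on the plane is positive. In the half-plane case, testing with the normal derivative, as in [8], shows that this derivative vanishes on the boundary. The extension by zero would then solve the equation on the plane. So this case does not occur.

On the plane, $z$ tends to zero at infinity and hence decays exponentially. For the potential $\log z$, identity (2) shows that $\nabla\log z+x$ is annihilated by the generator. This field lies in $L^2(z^2dx)$, so Caccioppoli's inequality makes it constant. Thus $z$ is a translate of $\sqrt m\,g$ with
$$m=\tfrac13e^{-V_\infty}\in(\tfrac14,\tfrac13],$$
in agreement with the uniqueness theorem of [20].

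Along a subsequence, select a maximal family of mutually diverging sequences $x_k$ with nonzero limits. There are at most three. Far from these points $u_k$ is uniformly small, and
$$\int_{\{u_k\le\delta\}}u_k^2\le C/\log(1/\delta).$$
The masses of the limits therefore add up to one. So there are exactly three limits, and each has $V_\infty=0$.

It follows that $\sup_{|x|\ge R/2}u_{\beta,L}=o(1)$. Also, $u_{\beta,L}$ is within $o(1)$ in $L^2$ of three Gaussians with mutually diverging centers. For small $\beta$, it therefore stays a fixed distance from the functions radial about the origin.

Step (iv): removing the penalization. Fix a small $\delta\in(0,1/e)$, and then a small $\beta$. On $|x|\ge R/2$ we have $u\le\delta$ and $\Delta u\ge u\log(1/u)$. The function $\delta e^{-(|x|-R/2)^2/4}$ satisfies the reverse differential inequality, and $s\log(1/s)$ increases on $[0,\delta]$. By comparison,
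$$u\le\delta e^{-(|x|-R/2)^2/4}\qquad(|x|\ge R/2).$$
Hence $\log(1/u^2)\ge|x|^2/8$ for $|x|\ge R$, and $q(x,u^2)=\beta|x|^2$ everywhere. Let $L\to\infty$. The uniform decay gives a subsequential limit in $L^2$ that solves (8), is threefold symmetric, and is not radial. It is positive by [21] and analytic by elliptic regularity.

Since $\nu>0$, we have $\Delta u\le2u\log(1/u)$. Comparison on $|x|\ge R$ gives $u\ge e^{-K|x|^2}$ there for large $K$. Thus $|\Delta u|\le C(1+|x|^2)u$. Harnack's inequality and the gradient estimate on balls of radius $1/(1+|x|)$ yield $|\nabla U|\le C(1+|x|)$. Interior estimates for the equation satisfied by $U$ then give (H). The symmetry centers $\pi$, so Proposition 9 applies.

Finally, suppose that $U$ were a sum of two one-dimensional potentials. Then $H$ would be diagonal in a fixed frame and also in its rotation by $120^\circ$. It would be scalar, and $U$ would be radial. Any center of radial symmetry must be the mean of $\pi$, which is the origin. Hence $U$ is not block-radial. ∎

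### 3.3 The range of the lag drift

Fine oscillations of the potential act as an anisotropic diffusivity. That isotropic coefficients can imitate anisotropic ones goes back to Marino and Spagnolo [14]. For $M$ as in §2.3, write $b_t^M=(P_t^{1,M}x-x)/t$. If $M$ is smooth and constant outside a compact set, then $x$ lies in the domain of the generator, and
$$b^M_t\to b_0^M:=\tfrac12\,\pi^{-1}\nabla\cdot(\pi M)\quad\text{in }L^2(\pi)\text{ as }t\to0. \tag{11}$$

**Theorem 11 (Almost purely rotational lag drift).** *Let $d\ge2$, let $U$ satisfy (H), and let $\varepsilon>0$. For every sufficiently small $t$, there is a potential $\tilde U$ with $\tilde U-U\in C_c^\infty$ and $\sup|\tilde U-U|<\varepsilon$ whose lag drift has rotational share above $1-\varepsilon$. The share is computed with the stationary law of $\tilde U$. At every fixed lag, the supremum of the share over potentials satisfying (H) is one.*

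*Proof.* Fix small $\theta,\delta>0$ and a nonzero $\chi\in C_c^\infty$ with $0\le\chi\le1$. Put $\xi=(\sin\theta,\cos\theta,0,\dots,0)$ and, for large $\ell$,
$$m=\tfrac{\delta^2}{6}\chi^2\big(2+\cos(\ell\xi\cdot x)\big),\qquad a=\sqrt{m(2-m)},\qquad M=\operatorname{diag}(1-m,1,\dots,1).$$
Then $a\in C_c^\infty$ and $0\le a\le\delta$. As $\ell\to\infty$,
$$b_0^M=\tfrac1{12}\delta^2\ell\sin\theta\;\chi^2\sin(\ell\xi\cdot x)\,(1,0,\dots,0)+O(1)\quad\text{in }L^2(\pi).$$
The field
$$j=-(\ell\pi)^{-1}(\partial_2,-\partial_1,0,\dots,0)\big(\pi\chi^2\cos(\ell\xi\cdot x)\big)$$
is orthogonal to all gradients. It equals $\chi^2\sin(\ell\xi\cdot x)(\cos\theta,-\sin\theta,0,\dots,0)+O(1/\ell)$. Hence
$$\eta_{\rm rot}(b_0^M)\ge\frac{\langle b_0^M,j\rangle^2}{\|b_0^M\|^2\|j\|^2}\to\cos^2\theta.$$
Fix a large $\ell$. By (11), $\eta_{\rm rot}(b_t^M)>\cos^2\theta-\delta$ for all small $t$.

Now set $U_k=U+\frac12\log(1+a\cos kx_1)$. By (4) and Lemma 3, its lag drift tends to $b_t^M$ in $L^2(\pi)$. Replacing $\pi$ by the stationary law of $U_k$ multiplies the share by at least $(1-\delta)/(1+\delta)$. This proves the first claim.

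For the second, note that the share of $U(\cdot/c)$ at lag $c^2t$ equals the share of $U$ at lag $t$. ∎

Let $\mathcal M$ be the cone of *monotone* fields $\phi\in L^2(\pi)$, meaning that $(\phi(x)-\phi(y))\cdot(x-y)\ge0$ for all $x,y$ outside a null set. By mollification, this is equivalent to $D\phi+(D\phi)^{\mathsf T}\succeq0$ in the sense of distributions. The polar cone is
$$\mathcal M^\circ=\{b\in L^2(\pi):\langle b,\phi\rangle\le0\ \text{ for all }\phi\in\mathcal M\}.$$
Cavalletti and Westdickenberg [5] describe this cone through divergences of positive semidefinite matrix fields. We use an elementary form of their duality.

**Theorem 12 (Fields imitated by gradient diffusions).** *Let $U$ satisfy (H), fix any lag $t>0$, and let $b\in L^2(\pi)$. The following are equivalent.*

*(a) $b\in\mathcal M^\circ$.*

*(b) There are constants $c_k>0$ and potentials $U_k\le U$, with $U_k-U\in C_c^\infty$ and $U_k\to U$ in $\pi$-probability, whose lag drifts $b_t^{(k)}$ satisfy $c_kb_t^{(k)}\to b$ in $L^2(\pi)$.*

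*In (b), the stationary laws $\pi_k$ converge to $\pi$ in total variation.*

*Proof.* Step (i). For any gradient diffusion satisfying (H) and any $\phi\in\mathcal M$, reversibility gives
$$\int b_t\cdot\phi\,d\pi=-\frac1{2t}\,\mathbb E\big[(X_t-X_0)\cdot(\phi(X_t)-\phi(X_0))\big]\le0. \tag{12}$$
Under (b), $d\pi_k/d\pi$ is bounded and tends to one in probability. This gives the convergence in total variation. It also allows us to pass to the limit in (12) applied to $U_k$, which proves (a).

Step (ii). Let $\mathcal B$ be the set of fields satisfying (b). It is closed and invariant under positive scaling. We show that $b_t^M\in\mathcal B$ whenever $cI\preceq M\preceq I$ for some $c>0$. By Lemma 3, we may assume that $M$ is constant on each of finitely many cubes and equals $I$ elsewhere.

On each cube, use orthonormal coordinates in which $M=\operatorname{diag}(\mu_i)$. Let $a_i$ be periodic and equal to one except on a fraction $\varepsilon$ of its period. There, give it the constant value in $(0,1]$ for which $\overline{1/a_i}=1/\mu_i$. Put $\rho_k=\prod_ia_i(kx_i)$ on the cube, and $\rho_k=1$ outside all the cubes.

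By (3), $(\rho_k,\rho_kI)$ converges in the sense of Lemma 3 to a pair $(\rho^\varepsilon,M^\varepsilon)$. Since $1-\varepsilon\le\overline{a_i}\le1$, this pair tends uniformly to $(1,M)$ as $\varepsilon\to0$. Also $\limsup_k\int(1-\rho_k)\,d\pi\le d\varepsilon$.

Mollifying $\rho_k$ keeps it at most one, and equal to one outside a compact set. Apply Lemma 3 in turn to the mollification, to $k\to\infty$, and to $\varepsilon\to0$. A diagonal sequence of the potentials $U+\frac12\log\rho$ shows that $b_t^M\in\mathcal B$.

Step (iii). Let $A\in C_c^\infty$ be a positive semidefinite matrix field, and let $M=A+\varepsilon I$. For small $\delta$, Step (ii) applies to $\delta M$, so
$$b^M_{\delta t}=\delta^{-1}b_t^{\delta M}\in\mathcal B.$$
Let $\delta\to0$ using (11), and then let $\varepsilon\to0$. We find that $\mathcal B$ contains the convex cone
$$\mathcal K=\{\pi^{-1}\nabla\cdot(\pi A):A\in C_c^\infty,\ A\succeq0\}.$$
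The inner product $\langle\pi^{-1}\nabla\cdot(\pi A),\phi\rangle$ is minus the distribution $D\phi$ applied to $\pi A$. Hence $\mathcal K^\circ=\mathcal M$. The bipolar theorem gives $\mathcal M^\circ=\overline{\mathcal K}\subset\mathcal B$. ∎

**Corollary 13 (A diagnostic valid at every lag).** *The quantity*
$$\eta_{\rm mon}(b)=\operatorname{dist}(b,\mathcal M^\circ)^2/\|b\|^2$$
*vanishes at $b_t$ for every potential satisfying (H) and every lag. Conversely, consider any function of $(b,\pi)$, defined for $b\neq0$, that is invariant under positive scaling of $b$ and continuous under the convergence in Theorem 12(b). If it vanishes for all gradient diffusions at one fixed lag, then it vanishes wherever $\eta_{\rm mon}$ does.*

*Proof.* The first claim is (12). The second follows from the implication from (a) to (b) in Theorem 12. ∎

## 4 Examples

### 4.1 Coupled double well

Consider
$$U(x,y)=-\tfrac14(x^2-1)^2-\tfrac14(y^2-1)^2+cxy,$$
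which satisfies (H) and (G+). The case $c=0$ is the planar benchmark on which [15] calibrates its diagnostic. It is block-radial, so its population share is zero at every lag.

For $c\ne0$, the eigendirections of $H$ are not constant and the quartic part is not radial. By Theorem 7, the share is then positive at all lags outside a discrete set. A calibration on the separable benchmark cannot reveal this effect.

### 4.2 Genuine rotation

The rotational benchmark of [15] has drift $b=\nabla U+\omega\mathcal R\nabla U$, where $\mathcal R$ is a quarter turn of the plane. Both $\mathcal Rx$ and $-\mathcal Rx$ are monotone. Integration by parts gives
$$\langle b,\mathcal Rx\rangle=\omega\int x\cdot\nabla U\,d\pi=-\omega .$$
Hence $\eta_{\rm mon}(b)>0$ for $\omega\ne0$. By continuity in $L^2(\pi)$, the same holds for the lag drift of this model at small lags.

## 5 Discussion and conclusion

### 5.1 Interpretation and limitations

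A large rotational share does not by itself contradict the gradient model. For a fixed smooth potential the spurious share is $O(t^4)$, but structure below the scale $\sqrt t$ can push it arbitrarily close to one. These are population statements with a complete basis. They do not determine the cause of the telemetry values in [15], which also contain sampling and finite-basis error.

The classification assumes analyticity and is incomplete at linear growth. In the plane, Corollary 8 and Proposition 9 leave one case undecided: we do not know whether a lag-conservative potential with exactly three modes must be block-radial.

### 5.2 Comparison with existing diagnostics

Time-antisymmetric statistics, such as the midpoint drift, vanish for reversible processes at every lag [18]. They use more of the joint law of $(X_0,X_t)$ than the conditional mean. Corollary 13 concerns the setting of [15], where the diagnostic uses only the fitted drift and the occupancy. In that setting, no continuous scale-free diagnostic that is valid for all gradient diffusions detects more fields than $\eta_{\rm mon}$.

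### 5.3 Summary and extensions

For analytic potentials with superlinear or sublinear drift, the lag drift remains a gradient only in the block-radial case. For general potentials, the property that survives sampling is the monotonicity inequality (12). It remains to complete the classification at linear growth, to decide what a single curl-free lag implies, and to find the sampling distribution of $\eta_{\rm mon}$.
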